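# How Much Do Rankings of Coalitions Reveal about the Shapley Value?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social ranking theory evaluates individuals from rankings of coalitions, whereas cooperative game theory evaluates them from numerical worths. We determine how much is lost by discarding the numbers. We read each ranking in a profile as the ordinal trace of an unknown monotone game of total worth one, and call an individual's average Shapley value her *share*. We construct a transitive, neutral and union consistent solution under which the individual in position $k$ has share at most $10k^{-2/3}$. The bound holds for all numerical scales, all families of feasible coalitions, and any numbers of individuals and criteria. No solution guarantees less than $k^{-2/3}/16$. By contrast, on the same unrestricted domain, the guarantee does not tend to zero for any extension of Lex-cel, any weakly cut equivalent solution, or any neutral consistent solution. For selecting one of $m$ individuals by lottery, the best approximation ratio to the largest share is $\Theta(m^{1/2})$, and it is $\Theta(m^{3/5})$ for union consistent lotteries. The main tool is an inequality, sharp up to a constant: the Shapley values of $k$ distinct individuals in $k$ nested monotone simple games sum to at most $10k^{1/3}$.

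## 1 Introduction

Researchers, athletes and universities are often assessed through the performance of the groups to which they belong. Suzuki [18] models such assessments by a profile of rankings of coalitions, one for each criterion, and presents this model as the ordinal counterpart of a cooperative game with several dimensions of worth. Its advantage is that no criterion has to be measured numerically. The following example shows that there is also a cost.

**Example 1.** Five researchers can field two teams, ranked $\{2,3,4,5\}\succ\{1\}$. Let the teams be worth $1$ and $t<1$, and let each group be worth as much as the best team it contains. The Shapley value gives $4t/5$ to researcher 1 and $1/4-t/5$ to each of the others. Researcher 1 is therefore last if $t$ is small and first if $t$ is large, and no ordinal method is right in both cases.

However, the possible mistakes differ in size. Placing researcher 2 last overlooks at most one quarter of the total worth. Placing researcher 1 last, as the lexicographic excellence solution (Lex-cel) does, may overlook almost four fifths.

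We ask whether the serious kind of mistake can always be avoided. Can individuals be ranked, from ordinal information alone, so that nobody far down the list has a large Shapley value under any numerical scale? If the worths were known and normalized to total one, the individual in position $k$ would have at most $1/k$. Without them, it is not clear that any bound tending to zero exists. A ranking can have exponentially many classes, and different scales can favor different people.

We obtain three groups of results.

1. **The optimal guarantee is of order $k^{-2/3}$** (Theorems 1 and 2). It is attained by a new solution, the *upper Shapley solution*. Thus a shortlist of $O(\delta^{-3/2})$ names contains everyone whose share could exceed $\delta$, however large the population is.
2. **This guarantee separates the three inter-profile axioms of [18]** (Theorem 3). Suzuki shows that cut equivalence, consistency and union consistency conflict pairwise under mild conditions, which raises the question of which to keep. Union consistency is compatible with the optimal guarantee. Cut equivalence, and consistency with neutrality, exclude every guarantee that tends to zero. So does extending Lex-cel.
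3. **For selecting a single individual by lottery, union consistency has a polynomial cost** (Theorems 4 and 5). With $m$ individuals, it raises the best approximation ratio from order $m^{1/2}$ to order $m^{3/5}$.

**Related literature.** Social ranking theory goes back to [13, 14]. Lex-cel was introduced in [1], and an ordinal Banzhaf index in [10]. The closest work to ours asks when the ranking given by a semivalue is *exactly* independent of the scale [11, 13]. In particular, Doignon, Moretti and Öztürk [5] characterize the games for which a linear power index has this property. The decomposition of a ranking into nested simple games that we use is standard; see [8] for a recent application. Our bounds concern all rankings, including those for which exact invariance fails.

Worst-case comparison with hidden cardinal data is the subject of *distortion* in voting [16]. As Section 2.2 explains, voting with unit-sum utilities is the case of our model in which only singletons are feasible. For that case, Boutilier et al. [4] prove a lower bound of order $\sqrt m$ and analyze a lottery based on harmonic scores. Ebadian, Kahng, Peters and Shah [6] prove the matching upper bound. Theorem 4 extends the latter to arbitrary rankings of coalitions. We borrow from these papers the device of mixing with the uniform lottery, and from [6] the use of the minimax theorem.

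The proof of Theorem 1 was suggested by isotonic regression, where Stein's integration by parts is used to study degrees of freedom of cube-root order [12]. We use no result from that theory.

**Roadmap of the paper.** Section 2 sets out the model. Section 3 treats rankings of individuals, and Section 4 treats lotteries and discusses two variations of the model. Section 5 concludes. The proofs are collected in the appendices.

## 2 Model

### 2.1 Basic model

**Preliminaries.** A *simple game* on a finite set $N$ is a nonempty family $W\subseteq 2^N\setminus\{\emptyset\}$ that is closed under taking supersets. We identify $W$ with its indicator function. A *chain* is a nonempty family of simple games that is totally ordered by inclusion.

The Shapley value [17] of $x$ in a game $v$ is denoted by $\phi_x(v)$. It is linear in $v$ and unaffected by adding null players. In a simple game, $\phi_x(W)$ is the probability that $x$ is *pivotal*: when the individuals arrive in uniformly random order, the set of those present first belongs to $W$ on the arrival of $x$. Hence $\phi(W)$ is a probability vector.

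**Model.** We follow [18], leaving out the empty coalition and empty inputs. Let $X$ be a countably infinite set of individuals. A *coalition* is a nonempty finite subset of $X$. A *power relation* $\succsim$ is a weak order on a nonempty finite family $\mathcal D$ of coalitions. We write $\succsim:\Sigma_1\succ\dots\succ\Sigma_l$ to list its equivalence classes from best to worst.

A *profile* $\pi$ is a nonempty finite multiset of power relations $\succsim_1,\dots,\succsim_n$, whose feasible families may differ. The union of two profiles as multisets is $\pi_1+\pi_2$. A *social ranking solution* (SRS) $R$ assigns to every profile a reflexive and complete relation $R_\pi$ on $X$, with strict part $P_\pi$ and indifference part $I_\pi$.

A power relation is *on $N$* if all its coalitions are subsets of $N$. It is *full* on $N$ if $\mathcal D=2^N\setminus\{\emptyset\}$. It is *monotonic* if $S\supseteq T$ implies $S\succsim T$ for all $S,T\in\mathcal D$.

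### 2.2 Scales and shares

A *scale* for $\succsim$ is a function $u:\mathcal D\to[0,1]$ with maximum $1$ such that $S\succsim T\Leftrightarrow u(S)\ge u(T)$. It defines the monotone game
$$v_u(T):=\max\{u(S)\mid S\in\mathcal D,\ S\subseteq T\},$$
where an empty maximum is $0$. Every monotone game $v$ on $N$ with $v(\emptyset)=0$ and $v(N)=1$ arises in this way: take the full power relation that it induces, with $u=v$.

**Definition 1.** Given scales $\mathbf u=(u_1,\dots,u_n)$ for the relations in $\pi$, the *share* of $x$ is
$$w_{\mathbf u}(x):=\frac1n\sum_{i=1}^n\phi_x(v_{u_i}).$$

Shares are nonnegative and sum to one.

The *level games* of $\succsim:\Sigma_1\succ\dots\succ\Sigma_l$ are
$$W_j:=\{T\mid T\supseteq S\text{ for some }S\in\Sigma_1\cup\dots\cup\Sigma_j\},\qquad j=1,\dots,l,$$
regarded as games on any finite set containing all the individuals involved. They form a chain. If $u$ takes the value $c_j$ on $\Sigma_j$, and $c_{l+1}:=0$, then $v_u=\sum_j(c_j-c_{j+1})W_j$. The possible coefficient vectors are dense in the probability simplex. This gives the first of two facts that we use repeatedly.

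- **(F1)** The closure of the set of share vectors of $\pi$ is the convex hull of the vectors $\frac1n\sum_i\phi(W^i)$, where each $W^i$ is a level game of $\succsim_i$. We call these the *level vectors* of $\pi$.
- **(F2)** Every chain on $N$ is contained in the set of level games of a full monotonic power relation. To see this, rank the coalitions by the number of games of the chain to which they belong.

If $\succsim$ is a linear order on singletons, then $\phi(W_j)$ is uniform on the best $j$ individuals. The convex hull of these vectors consists exactly of the nonnegative unit-sum utility vectors that are nonincreasing along the ranking. This is the voting model of [4, 6].

**Definition 2.** The *position* of $x$ in $R_\pi$ is the possibly infinite number $|\{y\in X\mid yR_\pi x\}|$. The *error of $R$ at position $k$*, denoted by $e_R(k)$, is the supremum of $w_{\mathbf u}(x)$ over all profiles $\pi$, all scales $\mathbf u$, and all individuals $x$ whose position in $R_\pi$ is at least $k$.

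Ties count towards the position, so a solution cannot obtain a small error by declaring everybody equal.

### 2.3 Axioms

We recall the axioms of [18] that we need. The inter-profile axioms are the following.

- *Weak cut equivalence* (WCUT). Replacing a relation $\Sigma_1\succ\dots\succ\Sigma_l$ in a profile by the two relations $\Sigma_1\succ\dots\succ\Sigma_j$ and $\Sigma_j\succ\dots\succ\Sigma_l$ leaves the social ranking unchanged. Cut equivalence (CUT) is a strengthening of WCUT.
- *Consistency* (CON). Pair off the relations of two equally large profiles $\pi_1,\pi_2$ so that paired relations have disjoint feasible families. Replace each pair by a weak order on the union of its families that extends both relations. The resulting profile $\pi$ is a *merging sum* of $\pi_1$ and $\pi_2$. We use only the first clause of CON: $xR_{\pi_1}y$ and $xR_{\pi_2}y$ imply $xR_\pi y$.
- *Union consistency* (UCON). If $xR_{\pi_1}y$ and $xR_{\pi_2}y$, then $xR_{\pi_1+\pi_2}y$. The conclusion is strict if either premise is strict.

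The complementary axioms are the following.

- *Transitivity* (TR). Every $R_\pi$ is transitive.
- *Neutrality* (NT). The solution commutes with permutations of $X$.
- *Independence of symmetric power relations* (ISPR). Adding a relation that is invariant under exchanging $x$ and $y$ does not affect the comparison of $x$ and $y$.
- *Lex-cel extension* (LE). On a profile consisting of one relation, individuals $x$ are compared lexicographically by the vectors $(|\{S\in\Sigma_j\mid x\in S\}|)_{j=1}^l$.

## 3 Ranking individuals

### 3.1 An inequality for nested simple games

In a single simple game, the Shapley values sum to one. Our first theorem bounds the sum when each individual may choose her favorite game from a chain.

**Theorem 1.**

(i) *For every chain $\mathcal C$ of simple games on a finite set and every set $A$ of $k$ individuals,*
$$\sum_{x\in A}\max_{W\in\mathcal C}\phi_x(W)\le 10k^{1/3}.$$

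(ii) *For every integer $r\ge1$, there is a chain $\mathcal C$ on $2r^3$ individuals such that $\max_{W\in\mathcal C}\phi_x(W)\ge 1/(4r^2)$ for each of them.*

The bound in (i) depends neither on the length of the chain nor on the total number of individuals. Part (ii) shows that its exponent is optimal.

The chain in (ii) describes a sequence of hurdles. There are $r$ departments with $2r^2$ members each. A coalition clears hurdle $j$ if it contains at least a fraction $j/r$ of department $j$, and coalitions are ranked by the number of hurdles they clear before the first failure. If almost all the worth is attached to getting past hurdle $j$, then department $j$ receives a constant fraction of it. The ranking does not reveal which hurdle matters.

### 3.2 The upper Shapley solution

**Definition 3.** Let $h_\succsim(x)$ be the largest Shapley value of $x$ in a level game of $\succsim$, and let $h_\pi(x):=\frac1n\sum_i h_{\succsim_i}(x)$. The *upper Shapley solution* $R^{US}$ is defined by
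$$xR^{US}_\pi y\iff h_\pi(x)\ge h_\pi(y).$$

By (F1),
$$h_\pi(x)=\sup_{\mathbf u}w_{\mathbf u}(x).\tag{1}$$
In Example 1, researcher 1 has score $4/5$ and the others have score $1/4$. On linear orders of singletons, $R^{US}$ is the harmonic scoring rule, with scores $1,1/2,1/3,\dots$.

**Theorem 2.**

(i) *$R^{US}$ satisfies TR, NT, UCON and ISPR, and $e_{R^{US}}(k)\le10k^{-2/3}$ for every $k\ge1$.*

(ii) *Every SRS $R$ has $e_R(k)\ge k^{-2/3}/16$ for every $k\ge1$. This remains true if only profiles consisting of one full monotonic power relation are considered.*

Among transitive solutions, $R^{US}$ is also exactly optimal, at each profile and for all $k$ at once. Indeed, take $k$ individuals with the highest scores $h_\pi$. Any weak order gives one of them position at least $k$. By (1), its error at this profile is at least the $k$-th highest score, which is the error of $R^{US}$.

Theorem 1 also applies to payments. By (1), paying $h_\pi(x)$ to each $x$ is the cheapest way to ensure that everybody receives at least her share under every scale. With $m$ individuals this costs at most $10m^{1/3}$, and this order cannot be improved.

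### 3.3 Impossibilities concerning the other axioms

**Theorem 3.** *Suppose that an SRS $R$ satisfies (a) LE, or (b) WCUT, or (c) both CON and NT. Then $e_R(k)\ge3/4$ for every $k\ge1$. In cases (a) and (c), $e_R(k)=1$.*

Case (a) covers Pareto-extension Lex-cel and all the other extensions of Lex-cel in [18]. These solutions reward membership in the very best coalitions, and that aim can conflict completely with rewarding marginal contributions. If marginal contributions are the aim, then UCON is the only one of CUT, CON and UCON that a neutral solution can keep while having an error that tends to zero.

## 4 Selecting one individual

The guarantee in Theorem 2 is one-sided: those ranked low have small shares, but the individual ranked first need not have a large one. We now ask how large a share can be secured when one individual must be chosen.

### 4.1 Optimal lotteries

Fix a set $N$ of $m\ge3$ individuals. A *lottery rule* $p$ assigns a probability vector $p(\pi)$ on $N$ to every profile of power relations on $N$. Its *distortion* is
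$$\operatorname{dist}(p):=\sup_{\pi,\mathbf u}\frac{\max_{x\in N}w_{\mathbf u}(x)}{\sum_{y\in N}p_y(\pi)w_{\mathbf u}(y)},$$
where a zero denominator gives $+\infty$.

Randomization is essential here. Let $m$ be even and split $N$ into halves $A$ and $B$. Rank the coalition $A$ first and all singletons of $B$ jointly second. The members of $B$ receive $0$ in the first level game, and the members of $A$ receive $2/\big(m\binom m{m/2}\big)$ in the second. In either game somebody receives at least $1/m$. Hence every deterministic rule has distortion at least $\frac12\binom m{m/2}$.

**Theorem 4.** *There is a lottery rule with distortion at most $2\sqrt m$. Every lottery rule has distortion at least $(\sqrt m-3)/2$, even on profiles consisting of one full monotonic power relation.*

Thus arbitrary monotone interactions among individuals leave the optimal order the same as in ordinary voting [4, 6].

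### 4.2 Union consistent lotteries

We call a lottery rule *union consistent* if $p_x(\pi_1+\pi_2)$ lies weakly between $p_x(\pi_1)$ and $p_x(\pi_2)$ for all $x,\pi_1,\pi_2$. This includes every rule that computes a lottery for each criterion and then takes the average.

**Theorem 5.** *There is a union consistent lottery rule with distortion at most $10m^{3/5}$. Every union consistent lottery rule has distortion at least $m^{3/5}/24$.*

Here coalitions change the answer. In unit-sum voting, the harmonic lottery of [4] is union consistent and has distortion $O(\sqrt{m\log m})$, so the axiom costs at most a factor of order $\sqrt{\log m}$. With coalitions, it costs a factor of order $m^{1/10}$. Related lower bounds for strategyproof voting rules are proved in [2, 7].

### 4.3 Discussion

We consider two variations of the ranking problem of Section 3.

**Ranking only a sample of coalitions.** When all coalitions are feasible, nobody can be asked to rank them all. A random sample whose size is logarithmic in the population is enough.

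**Proposition 1.** *Let $\pi$ consist of $n$ full monotonic power relations on a set of $m$ individuals, and let $0<\varepsilon,\beta\le1/2$. One can draw*
$$O\big(\varepsilon^{-2}\log^2(1/\varepsilon)\log(mn/\beta)\big)$$
*random coalitions, independently of $\pi$, and compute from their rankings estimates of all the scores $h_\pi(x)$ that are simultaneously accurate to within $\varepsilon$ with probability at least $1-\beta$.*

When the estimates are accurate, an individual in position at least $k$ of the estimated ranking has share at most $10k^{-2/3}+2\varepsilon$.

**Games that are not monotone.** If adding a member can harm a group, one may prefer to treat the scale itself as the game. For full power relations on a common set $N$, define the *raw share* of $x$ as $\frac1n\sum_i\phi_x(u_i)$, with $u_i(\emptyset):=0$. Raw shares can be negative. A guarantee independent of the population still exists, with a different exponent.

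**Proposition 2.** *On profiles of full power relations on a common finite set $N$, rank $N$ by the supremum of the raw share over all scales. Then every individual in position at least $k$ has raw share at most $7k^{-1/2}$. No method of ranking guarantees less than $k^{-1/2}/8$ for all $N$.*

## 5 Conclusion

Rankings of coalitions rarely determine the Shapley ranking. They nevertheless confine the possible major contributors to a short list whose length does not depend on the population. Table 1 collects the bounds. The exponents are exact, but we have not determined the best constants. An axiomatic characterization of $R^{US}$ also remains open.

**Table 1.** Summary of the results

| Result | Quantity | Rules allowed | Best possible value |
|---|---|---|---|
| Theorem 2 | Error at position $k$ | All, or those with TR, NT, UCON and ISPR | $\Theta(k^{-2/3})$ |
| Theorem 3 | Error at position $k$ | LE, or WCUT, or CON and NT | At least $3/4$ |
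| Theorem 4 | Distortion | All lottery rules | $\Theta(m^{1/2})$ |
| Theorem 5 | Distortion | Union consistent lottery rules | $\Theta(m^{3/5})$ |
| Proposition 2 | Error for raw shares, full relations | All | $\Theta(k^{-1/2})$ |

## Appendix A. Proofs of the theorems

We use three classical results.

- **Harris's inequality** ([9]; see also [3, Chapter 2]). Two square-integrable, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.
- **Lévy's inequality.** If $T$ is a sum of independent symmetric random variables and $M$ is the largest of its partial sums, including the empty sum, then $\Pr(M>t)\le2\Pr(T>t)$ for $t\ge0$. In particular, $\mathbb EM\le\mathbb E|T|$.
- **Owen's formula** [15]. Let $S_q$ contain each individual independently with probability $q$, and put $D_x(v,q):=\mathbb E[v(S_q\cup\{x\})-v(S_q\setminus\{x\})]$. Then $\phi_x(v)=\int_0^1D_x(v,q)\,dq$.

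### Proof of Theorem 1

We prove (i) in Steps 1–3 and (ii) in Step 4.

**Step 1.** We express the Shapley value as a covariance.

Give the individuals independent arrival times $Z_y$ with density $f(z)=30z^2(1-z)^2$ on $[0,1]$. The order of arrival is uniformly random. Define
$$s(z):=-\frac{f'(z)}{f(z)}=\frac2{1-z}-\frac2z,\qquad s_y:=s(Z_y).$$
The function $s$ is increasing. The variables $s_y$ are independent and symmetric about zero, with
$$\mathbb Es_y^2=120\int_0^1(2z-1)^2\,dz=40.$$

For a simple game $W$, let
$$\tau_W:=\min_{S\in W}\max_{y\in S}Z_y\in[0,1].$$
This is the arrival time of the pivotal individual. It is nondecreasing in every $Z_y$, and $W\supseteq W'$ implies $\tau_W\le\tau_{W'}$.

Fix all the times except $Z_y$. Then $\tau_W$ is a continuous piecewise linear function of $Z_y$. Apart from finitely many points, its slope is $1$ where $y$ is pivotal and $0$ elsewhere. Since $f(0)=f(1)=0$, integration by parts gives
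$$\phi_y(W)=\mathbb E\,\frac{\partial\tau_W}{\partial Z_y}=\mathbb E[s_y\tau_W]=\operatorname{Cov}(s_y,\tau_W).\tag{2}$$

**Step 2.** We prove the following claim.

**Claim 1.** *Let $1,\dots,b$ be distinct individuals, let $W_1\supseteq\dots\supseteq W_b$ be simple games, and put $\tau_j:=\tau_{W_j}$. Then*
$$\sum_{j=1}^b\phi_j(W_j)\le2+\sqrt{40b}\,(\mathbb E\tau_b-\mathbb E\tau_1).$$

For $1\le i\le b+1$, let $T_i:=\sum_{j=i}^bs_j$, so that $T_{b+1}=0$. Put $T:=T_1$ and $M:=\max_iT_i$. Since $\tau_1\le\dots\le\tau_b$, summation by parts gives
$$\sum_{j=1}^bs_j\tau_j=\tau_1T+\sum_{i=2}^b(\tau_i-\tau_{i-1})T_i\le\tau_bM+\tau_1(T-M).\tag{3}$$

Both $M$ and $T-M=\min_i\sum_{j<i}s_j$ are nondecreasing in every arrival time. By Harris's inequality, $\operatorname{Cov}(\tau_b,T-M)\ge0$ and $\operatorname{Cov}(\tau_1,M)\ge0$. Together with (2), this yields
$$\operatorname{Cov}(\tau_b,M)\le\operatorname{Cov}(\tau_b,T)=\sum_{j=1}^b\phi_j(W_b)\le1,$$
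$$\operatorname{Cov}(\tau_1,T-M)\le\operatorname{Cov}(\tau_1,T)=\sum_{j=1}^b\phi_j(W_1)\le1.$$
Take expectations in (3), using (2) and $\mathbb ET=0$. We obtain
$$\sum_{j=1}^b\phi_j(W_j)\le2+(\mathbb E\tau_b-\mathbb E\tau_1)\,\mathbb EM.$$
Lévy's inequality gives $\mathbb EM\le\mathbb E|T|\le\sqrt{40b}$, which proves the claim.

**Step 3.** We sum over blocks.

Choose a maximizing game for each member of $A$. Label the members $1,\dots,k$ so that their games satisfy $W_1\supseteq\dots\supseteq W_k$, and put $t:=k^{1/3}$. If $t\le3$, the sum in (i) is at most $k\le9t$.

Otherwise, divide $1,\dots,k$ into at most $\lceil t\rceil$ consecutive blocks of size at most $\lceil t^2\rceil$, and apply Claim 1 to each block. The sequence $\mathbb E\tau_{W_j}$ is nondecreasing and lies in $[0,1]$, so the differences appearing in the claim sum to at most one. Therefore
$$\sum_{j=1}^k\phi_j(W_j)\le2(t+1)+\sqrt{40(t^2+1)}\le(2+\sqrt{40})t+2+\frac{\sqrt{10}}t\le10t.$$

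**Step 4.** We construct the chain in (ii).

Take disjoint sets $A_1,\dots,A_r$, each of size $K:=2r^2$, and define
$$W_j:=\{S\mid |S\cap A_i|\ge2ri\text{ for all }i\le j\},\qquad j=1,\dots,r.$$
These games form a chain. Now use independent arrival times that are uniform on $[0,1]$. Let $Y_i$ be the time of the $(2ri)$-th arrival from $A_i$. The pivotal individual of $W_j$ arrives at time $\max_{i\le j}Y_i$.

The variables $Y_i$ are independent. As a uniform order statistic, $Y_i$ has mean $2ri/(K+1)$ and variance at most $1/(4(K+2))$. If $i<j$, then $r\ge2$ and $K\ge8$, and Chebyshev's inequality gives
$$\Pr(Y_i\ge Y_j)\le\frac{(K+1)^2}{4K(K+2)(j-i)^2}\le\frac{81}{320(j-i)^2}.$$
Since $\sum_{d\ge1}d^{-2}<5/3$, the sum of these probabilities over $i<j$ is less than $1/2$. Thus the pivotal individual of $W_j$ belongs to $A_j$ with probability at least $1/2$. By symmetry, $\phi_x(W_j)\ge1/(2K)=1/(4r^2)$ for every $x\in A_j$. ∎

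### Proof of Theorem 2

(i) TR and NT are immediate. The solution compares the totals $\sum_ih_{\succsim_i}(x)$, which add when profiles are united. This gives UCON. A relation that is symmetric in $x$ and $y$ adds the same amount to both totals, which gives ISPR.

Suppose that $x$ has position at least $k$. Then there is a set $A$ of $k$ individuals whose scores are at least $h_\pi(x)$. Applying Theorem 1(i) to each criterion gives
$$k\,h_\pi(x)\le\frac1n\sum_{i=1}^n\sum_{y\in A}h_{\succsim_i}(y)\le10k^{1/3}.$$
The bound on the error follows from (1).

(ii) We first record an observation that does not require transitivity.

**Claim 2.** *In a reflexive complete relation, every set of at least $2k-1$ individuals has a member whose position is at least $k$.*

Indeed, $2k-1$ individuals give at least $(2k-1)+\binom{2k-1}2=(2k-1)k$ ordered pairs in the relation. One of them is therefore the second entry of at least $k$ pairs.

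Now let $r:=\lceil k^{1/3}\rceil\le2k^{1/3}$. By (F2), the chain of Theorem 1(ii) consists of level games of a full monotonic relation on $2r^3\ge2k$ individuals. At the profile consisting of this relation, one of them has position at least $k$. By (1),
$$e_R(k)\ge\frac1{4r^2}\ge\frac{k^{-2/3}}{16}.\qquad∎$$

### Proof of Theorem 3

In cases (a) and (c), let $N$ be a set of $m\ge\max\{k,3\}$ individuals and fix $x\in N$.

**Case (a).** Consider the single relation $N\setminus\{x\}\succ\{x\}$. By LE, every other member of $N$ is ranked above $x$, so the position of $x$ is at least $m$. In the second level game, $x$ is pivotal unless she arrives last. Hence $h_\pi(x)=1-1/m$. Letting $m$ grow gives $e_R(k)=1$.

**Case (b).** Let $m:=2k+1$ and take distinct individuals $a_i$, indexed modulo $m$. Let $\pi_i$ consist of the two relations
$$\{a_i\}\succ\{a_{i+1}\}\succ\dots\succ\{a_{i+m-1}\}\qquad\text{and}\qquad\{a_{i-1}\}\succ\{a_i\}.$$
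Repeated cuts of the kind allowed by WCUT turn $\pi_i$ into the profile of all $m$ relations $\{a_j\}\succ\{a_{j+1}\}$. Therefore $R_{\pi_i}$ does not depend on $i$. By Claim 2, some $a_i$ has position at least $k$ in this common ranking. Since $h_{\pi_i}(a_i)=\frac12(1+\frac12)$, we obtain $e_R(k)\ge3/4$.

**Case (c).** Let $\pi$ consist of two copies of the relation that ranks $\{x\}$ first and all other singletons of $N$ jointly second. Then $h_\pi(x)=1$. Fix $y\in N\setminus\{x\}$ and define three profiles.

- $\pi_1$ consists of one relation ranking only $\{x\}$ and one ranking only $\{y\}$.
- $\pi_2$ consists of two copies of $\{x\}\succ\{y\}$.
- $\pi_3$ consists of two copies of the single-class relation on the singletons of $N\setminus\{x,y\}$.

NT gives $xI_{\pi_1}y$ and $xI_{\pi_3}y$. The profile $\pi_2$ is a merging sum of $\pi_1$ with itself, so CON gives $xI_{\pi_2}y$. The profile $\pi$ is a merging sum of $\pi_2$ and $\pi_3$, so $xI_\pi y$. As $y$ was arbitrary, the position of $x$ is at least $m$. Hence $e_R(k)=1$. ∎

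### Proof of Theorem 4

The upper bound rests on a second inequality for chains.

**Lemma 1.** *Let $(x,W)$ be a random pair, where $x\in N$ and $W$ belongs to a fixed chain on $N$. Let $(x',W')$ be an independent copy. Then*
$$\big(\mathbb E\phi_x(W)\big)^2\le4\,\mathbb E\phi_{x'}(W).$$

*Proof.* Write $\phi=\phi^-+\phi^+$, where $\phi^-$ and $\phi^+$ are the parts of Owen's integral over $[0,\frac12]$ and $[\frac12,1]$. For a family $V$ closed under supersets, both parts are nonnegative. Define
$$\theta(V):=2\int_0^{1/2}\Pr(S_q\in V)\,dq,\qquad J_y(V):=[\theta(V),\ \theta(V)+\phi^-_y(V)].$$

If $V\subseteq V'$ and $q\le1/2$, then
$$D_y(V,q)-D_y(V',q)\le\Pr(S_q\in V'\setminus V\mid y\notin S_q)\le2\Pr(S_q\in V'\setminus V).$$
Integrating over $q$ gives
$$\theta(V)+\phi_y^-(V)\le\theta(V')+\phi_y^-(V').\tag{4}$$
Taking $V'=2^N$ shows that $J_y(V)\subseteq[0,1]$.

If $W'\subseteq W$, then (4) gives $J_x(W)\cap J_{x'}(W')\subseteq J_{x'}(W)$. If $W\subseteq W'$, the intersection is similarly contained in $J_x(W')$. In both cases its length is at most $\phi^-_{x'}(W)+\phi^-_x(W')$. By the Cauchy–Schwarz inequality and independence,
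$$\begin{aligned}
\big(\mathbb E\phi^-_x(W)\big)^2&=\Big(\int_0^1\Pr(t\in J_x(W))\,dt\Big)^2\le\int_0^1\Pr(t\in J_x(W))^2\,dt\\
&=\mathbb E\,\operatorname{length}\big(J_x(W)\cap J_{x'}(W')\big)\le2\,\mathbb E\phi^-_{x'}(W).
\end{aligned}$$

The dual games $W^*:=\{S\mid N\setminus S\notin W\}$ also form a chain, and $\phi^+_y(W)=\phi^-_y(W^*)$. So the same inequality holds for $\phi^+$. The lemma follows from $(a+b)^2\le2a^2+2b^2$. ∎

**Step 1.** We prove the upper bound.

Fix $\pi$. A *scenario* is a tuple $(x,W^1,\dots,W^n)$, where $x\in N$ and $W^i$ is a level game of $\succsim_i$. Write $w:=\frac1n\sum_i\phi(W^i)$ for its level vector. There are finitely many scenarios. By (F1), it suffices to find a lottery $p$ such that
$$2\sqrt m\sum_yp_yw(y)-w(x)\ge0\tag{5}$$
in every scenario. By the minimax theorem, it is enough to find, for each distribution over scenarios, a lottery satisfying (5) in expectation.

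Given such a distribution, let $\rho$ be the law of $x$, and put $p_y:=\frac1{2m}+\frac12\rho_y$ and $\mu:=\mathbb Ew(x)$. Let $x'$ have law $\rho$ and be independent of the scenario. Lemma 1 and convexity give
$$\mathbb Ew(x')\ge\frac1{4n}\sum_{i=1}^n\big(\mathbb E\phi_x(W^i)\big)^2\ge\frac{\mu^2}4.$$
Since $w$ sums to one, the arithmetic–geometric mean inequality now yields
$$\mathbb E\sum_yp_yw(y)\ge\frac1{2m}+\frac{\mu^2}8\ge\frac\mu{2\sqrt m},$$
as required.

**Step 2.** We prove the lower bound.

Let $r:=\lfloor\sqrt{m+1}\rfloor-1$ and $b:=r(r+1)$, so that $r\ge1$ and $b+r\le m$. Choose $B\subseteq N$ with $|B|=b$, and distinct $a_1,\dots,a_r\in N\setminus B$. For $j=1,\dots,r$, let
$$W_j:=\{S\mid |S\cap B|\ge(j+1)r\}\ \cup\ \{S\mid a_j\in S,\ |S\cap B|\ge jr\}.$$
Then $W_{j+1}\subseteq W_j$. By (F2), these are level games of one full monotonic relation.

In $W_j$, the individual $a_j$ is pivotal exactly when the number of her predecessors from $B$ lies in $\{jr,\dots,(j+1)r-1\}$. This has probability $r/(b+1)$. Each member of $B$ receives at most $1/b$ by symmetry, and everybody else is a null player.

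Any lottery gives some $a_j$ probability at most $1/r$. Its expected share under $\phi(W_j)$ is then at most $\frac1{b+1}+\frac1b\le\frac2b$. By (F1), the distortion is at least
$$\frac{rb}{2(b+1)}\ge\frac{r-1}2\ge\frac{\sqrt m-3}2.\qquad∎$$

### Proof of Theorem 5

**Step 1.** We prove the upper bound.

Put $\delta:=2m^{-2/5}$ and write $a_+:=\max\{a,0\}$. For any power relation $\succsim$ on $N$, Theorem 1(i) gives
$$\sum_{x\in N}(h_\succsim(x)-\delta)_+\le\sup_{k\ge0}\,(10k^{1/3}-k\delta)=\frac{20}3\sqrt{\frac{10}{3\delta}}\le\frac{13}{\sqrt\delta},$$
where the supremum is over real $k$. Associate with $\succsim$ the lottery that first gives each $x$ probability $\frac{\sqrt\delta}{26}(h_\succsim(x)-\delta)_+$ and then distributes the remainder uniformly. The remainder is at least $1/2$. Let $p(\pi)$ be the average of these lotteries over the relations in $\pi$. This rule is union consistent, and for every $x$,
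$$p_x(\pi)\ge\frac1{2m}\qquad\text{and}\qquad p_x(\pi)\ge\frac{\sqrt\delta}{26}\,(h_\pi(x)-\delta).$$

Fix scales, and let $x$ have the largest share $\mu$. If $\mu\le2\delta$, the first inequality bounds the ratio in the definition of distortion by $4m\delta=8m^{3/5}$. If $\mu>2\delta$, then $h_\pi(x)>2\delta$, and the ratio is at most
$$\frac1{p_x(\pi)}\le26\,\delta^{-3/2}\le10m^{3/5}.$$

**Step 2.** We prove the lower bound.

Let $p$ be union consistent. Put $r:=\lfloor m^{1/5}\rfloor$ and $k:=2r^3$, so that $k\le m$. By Theorem 1(ii) and (F2), there are a relation $\succsim$ on $N$ and a set $A$ of $k$ individuals such that each $a\in A$ has a level game $W^a$ with $\phi_a(W^a)\ge1/(4r^2)$.

For a permutation $\sigma$ of $N$, let $\succsim^\sigma$ and $\sigma W^a$ denote the relabeled relation and game. Call a pair $(\sigma,a)$, with $a\in A$, *light* if $p$ gives $\sigma(a)$ probability at most $2/k$ at the profile consisting of $\succsim^\sigma$ alone. For each $\sigma$, at least half of the $k$ pairs are light. The sets $Q_x:=\{(\sigma,a)\mid\sigma(a)=x\}$ partition all pairs. We can therefore fix $x$ such that at least half of $Q_x$ is light.

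Let $\pi$ contain one copy of $\succsim^\sigma$ for each light pair $(\sigma,a)\in Q_x$. Union consistency and induction give $p_x(\pi)\le2/k$. Let $w$ be the average of $\phi(\sigma W^a)$ over these light pairs. It is a level vector of $\pi$, and $w(x)\ge1/(4r^2)$.

The corresponding average over all of $Q_x$ is invariant under the permutations that fix $x$. It therefore gives at most $1/(m-1)$ to each $y\ne x$. Since the light pairs make up at least half of $Q_x$, we have $w(y)\le2/(m-1)$ for $y\ne x$. Using $m^{1/5}/2\le r\le m^{1/5}$, we conclude that
$$\frac{\sum_yp_y(\pi)w(y)}{w(x)}\le\frac1{r^3}+\frac{8r^2}{m-1}\le24m^{-3/5}.$$
By (F1), $\operatorname{dist}(p)\ge m^{3/5}/24$. ∎

## Appendix B. Proofs of the propositions

### Proof of Proposition 1

We use a standard importance-sampling estimator based on Owen's formula, and show that it is accurate uniformly along a chain.

Let $\eta:=\varepsilon/4$ and $\Lambda:=2\ln\frac{1-\eta}\eta$. Draw $q$ with density $1/(\Lambda q(1-q))$ on $[\eta,1-\eta]$, draw $S=S_q$, and put $\xi_x:=\Lambda(\mathbf 1[x\in S]-q)$. Then $|\xi_x|\le\Lambda$, and for every simple game $W$,
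$$\mathbb E[\xi_xW(S)]=\int_\eta^{1-\eta}D_x(W,q)\,dq.$$
Since $0\le D_x(W,q)\le1$, this differs from $\phi_x(W)$ by at most $\varepsilon/2$.

Make $L$ independent draws. Empty sets contribute zero and need not be ranked. Fix an individual $x$ and a criterion $\succsim$. Let $\Delta$ be the largest absolute difference, over the level games $W$ of $\succsim$, between the sample mean of $\xi_xW(S)$ and its expectation.

Because $\succsim$ is full and monotonic, each level game selects an initial segment of the sample when the sample is sorted by $\succsim$. By symmetrization [3], $\mathbb E\Delta$ is at most $2/L$ times the expected largest absolute partial sum of the sorted weights $\xi_x$, taken with independent random signs. Conditionally on the sample, Doob's $L^2$ maximal inequality bounds this expectation by $2\Lambda\sqrt L$. Hence $\mathbb E\Delta\le4\Lambda/\sqrt L$.

Changing one draw changes $\Delta$ by at most $2\Lambda/L$. The bounded differences inequality [3] therefore gives
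$$\Pr\big(\Delta>4\Lambda/\sqrt L+\varepsilon/4\big)\le\exp\big(-L\varepsilon^2/(32\Lambda^2)\big).$$
Take $L:=\lceil256\Lambda^2\varepsilon^{-2}(1+\ln(mn/\beta))\rceil$. By a union bound, with probability at least $1-\beta$ we have $\Delta\le\varepsilon/2$ for all individuals and all criteria.

Estimate $h_\succsim(x)$ by the maximum of zero and the sample means over all level games. This number can be computed from the draws and their ranking, because the nonempty sets selected by level games are exactly the initial unions of the sample's equivalence classes. On the event above, it is within $\varepsilon$ of $h_\succsim(x)$. Averaging over the criteria completes the proof. ∎

### Proof of Proposition 2

For a full relation, every scale is a convex combination of the indicators of the nested families $\Sigma_1\cup\dots\cup\Sigma_j$. These families need not be closed under supersets. With the arrival times of Step 1 in the proof of Theorem 1, define for any such family $V$
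$$F_V:=\int_0^1\mathbf 1\big[\{y\mid Z_y\le t\}\notin V\big]\,dt\in[0,1].$$
This function is continuous and piecewise linear in $Z_y$. Its slope is the marginal contribution of $y$ to her predecessors in the game $V$. Integration by parts therefore gives $\phi_y(V)=\mathbb E[s_yF_V]$.

Take distinct individuals $1,\dots,k$ and such families $V_1\supseteq\dots\supseteq V_k$. Then $0\le F_{V_1}\le\dots\le F_{V_k}\le1$. Define $M$ as in Claim 1, with $b=k$. Summation by parts gives $\sum_js_jF_{V_j}\le M$, and so
$$\sum_{j=1}^k\phi_j(V_j)\le\mathbb EM\le\sqrt{40k}\le7\sqrt k.$$
The upper bound now follows by averaging over the criteria, as in Theorem 2(i).

For the lower bound, put $K:=2k-1$. Let $N$ be the disjoint union of $A$ and $B$, with $|A|=K$ and $|B|=K-1$. Let $u$ be the indicator of $\{S\mid|S\cap A|>|S\cap B|\}$, and consider the full relation that it induces. For $a\in A$, we have $D_a(u,q)=\Pr(Y=Y')$, where $Y$ and $Y'$ are independent binomial variables with parameters $K-1$ and $q$.

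By Chebyshev's inequality, $Y$ is within $\sqrt K$ of its mean with probability at least $3/4$. This range contains at most $3\sqrt K$ integers, so the Cauchy–Schwarz inequality gives
$$\Pr(Y=Y')\ge\frac{(3/4)^2}{3\sqrt K}\ge\frac1{8\sqrt k}.$$
Thus every member of $A$ has raw share at least $k^{-1/2}/8$. By Claim 2, one of them has position at least $k$. ∎

## References

[1] G. Bernardi, R. Lucchetti, S. Moretti. Ranking objects from a preference relation over their subsets. *Social Choice and Welfare* 52 (2019).

[2] U. Bhaskar, V. Dani, A. Ghosh. Truthful and near-optimal mechanisms for welfare maximization in multi-winner elections. *AAAI* (2018).

[3] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press (2013).

[4] C. Boutilier, I. Caragiannis, S. Haber, T. Lu, A. D. Procaccia, O. Sheffet. Optimal social choice functions: A utilitarian view. *Artificial Intelligence* 227 (2015).

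[5] J.-P. Doignon, S. Moretti, M. Öztürk. On the ordinal invariance of power indices on coalitional games. *IJCAI* (2022), 258–264.

[6] S. Ebadian, A. Kahng, D. Peters, N. Shah. Optimized distortion and proportional fairness in voting. *ACM Transactions on Economics and Computation* (2024). arXiv:2205.15760.

[7] A. Filos-Ratsikas, P. B. Miltersen. Truthful approximations to range voting. *WINE* (2014).

[8] F. Fritz, S. Moretti. Lexicographic social ranking on monotonic coalitional rankings. arXiv:2608.24596 (2026).

[9] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56 (1960).

[10] H. Khani, S. Moretti, M. Öztürk. An ordinal Banzhaf index for social ranking. *IJCAI* (2019).

[11] R. Lucchetti, S. Moretti, F. Patrone. Ranking sets of interacting objects via semivalues. *TOP* 23 (2015).

[12] M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics* 28 (2000).

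[13] S. Moretti. An axiomatic approach to social ranking under coalitional power relations. *Homo Oeconomicus* 32 (2015).

[14] S. Moretti, M. Öztürk. Some axiomatic and algorithmic perspectives on the social ranking problem. *Algorithmic Decision Theory* (2017).

[15] G. Owen. Multilinear extensions of games. *Management Science* 18 (1972).

[16] A. D. Procaccia, J. S. Rosenschein. The distortion of cardinal preferences in voting. *Cooperative Information Agents* (2006).

[17] L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*. Princeton University Press (1953).

[18] T. Suzuki. Aggregating rankings of coalitions to rank individuals. arXiv:2611.19021 (2026).
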